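# On Forgetting in Approximate Schrödinger Bridge with Hölder Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schrödinger bridges are trained by iterative proportional fitting (IPF), and in practice each iteration fits slightly different marginals. We ask how long this approximate algorithm remembers its initialization when the regularizer $\varepsilon$ is small. Known linear rates for changing marginals give a time exponential in $1/\varepsilon$, although exact IPF has polynomial rates. We consider a Brownian reference on the torus, arbitrary smooth positive marginals, and small errors in the two log-densities with Hölder exponents $\alpha$ and $\beta$. We prove that the worst-case forgetting time is polynomial in $1/\varepsilon$ if and only if $\alpha+\beta\ge1$. Above this threshold, which covers score errors, the asymptotic rate is $1-c\varepsilon$ or better. Below it, the time is $\exp\Theta(\varepsilon^{-(1-\alpha-\beta)/2})$, and an exponentially small further change in the scores can move the coupling by a constant in relative entropy.

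## 1. Introduction

The IPF, or Sinkhorn, algorithm computes a Schrödinger bridge by fitting its two marginals in turn. To model inexact training, Chen et al. (2023) and Deng et al. (2023) let the fitted marginals change at every iteration. For a bounded cost $c_\varepsilon=c/\varepsilon$ and small score errors, Deng et al. (2023) show that this approximate IPF (aIPF) reaches an error floor at the linear rate $1-e^{-24\|c\|_\infty/\varepsilon}$. Deng et al. (2024) extend the analysis to potentials and couplings. The Hilbert-metric argument (Franklin & Lorenz, 1989; Chen et al., 2016) also tolerates changing marginals, and it is also exponential in $1/\varepsilon$.

For fixed marginals the exponential is known to be pessimistic. Berman (2020) identified the time scale $1/\varepsilon$ on the torus. Chizat et al. (2024) proved the rate $1-c\varepsilon^2$ for semiconcave costs and a density bounded above and below on a convex domain, and the rate $1-c\varepsilon$ under log-concavity; see also Chiarini et al. (2024). One would therefore expect the exponential to be an artifact for aIPF too, at least when all the fitted densities are uniformly close to the true ones.

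We show that this depends on the *regularity* of the errors. A run with changing marginals need not converge, so we measure how fast two runs fed the same marginals approach each other. This separates the rate from the floor, and it determines how long a past error affects the output. Under the score assumption of Deng et al. (2023), we replace the exponential by a polynomial, with no log-concavity. When the two errors together have less than one derivative, a stretched exponential is unavoidable for every pair of smooth positive target marginals, and we find its exponent.

Two ideas come from other subjects. Alternating reversible Markov kernels can create a drift, as in Brownian ratchets (Reimann, 2002) and random walks with changing conductances (Saloff-Coste & Zúñiga, 2010; Huang & Kumagai, 2016). The condition $\alpha+\beta>1$ is that of Young (1936), which also appears for diffusions with distributional drift (Flandoli et al., 2017). In aIPF the kernels are not given: they are produced by a nonlinear iteration, which we must control for all time.

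## 2. Preliminaries

### 2.1. Schrödinger Bridge Problem

Let $\mu_\star,\nu_\star$ be probability densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a Brownian reference of variance $\varepsilon$, the static bridge minimizes $\int c_\varepsilon\,\mathrm d\pi+\mathrm{KL}(\pi|\mu_\star\otimes\nu_\star)$ over couplings of $\mu_\star$ and $\nu_\star$. The cost is bounded and is given by

$$e^{-c_\varepsilon(x,y)}=\sum_{j\in\mathbb Z^d}(2\pi\varepsilon)^{-d/2}e^{-|x-y+j|^2/(2\varepsilon)}.\tag{1}$$

We write $\operatorname{osc}f=\sup f-\inf f$, $\|f\|$ for the supremum norm, and $[f]_\alpha$ for the Hölder seminorm.

### 2.2. Approximate IPF

**Algorithm 1** (aIPF; Deng et al., 2023). Given densities $\mu_{\star,k},\nu_{\star,k}$ and a continuous $\varphi_0$, iterate

$$\psi_k(y)=-\log\int e^{\varphi_k(x)-c_\varepsilon(x,y)}\mu_{\star,k}(\mathrm dx),\qquad \varphi_{k+1}(x)=-\log\int e^{\psi_k(y)-c_\varepsilon(x,y)}\nu_{\star,k}(\mathrm dy).$$

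The coupling after $k$ iterations is $\pi_{2k-1}=e^{\varphi_k\oplus\psi_{k-1}-c_\varepsilon}\,\mu_{\star,k}\otimes\nu_{\star,k-1}$. Its first marginal is $\mu_{\star,k}$.

## 3. From Approximate IPF to a Markov Chain

Put $L=\varepsilon^{-1/2}$ and, for $x,y\in\mathbb R^d$,

$$a_k(x)=\log\mu_{\star,k}(x/L),\qquad b_k(y)=\log\nu_{\star,k}(y/L),\qquad u_k(x)=\tfrac12|x|^2-\varphi_k(x/L).$$

Define $a_\star,b_\star$ likewise. In these variables, "periodic" means $L\mathbb Z^d$-periodic. Algorithm 1 becomes $u_{k+1}=\mathcal S(u_k;a_k,b_k)$, where

$$v(y)=\log\int_{\mathbb R^d}e^{x'\cdot y-u(x')+a(x')}\mathrm dx',\qquad \mathcal S(u;a,b)(x)=\log\int_{\mathbb R^d}e^{x\cdot y-v(y)+b(y)}\mathrm dy.\tag{2}$$

Normalizing the two integrands gives densities $p(x'|y)$ and $q(y|x)$. Under $\mathbb E_x$, let $Y\sim q(\cdot|x)$ and $X'\sim p(\cdot|Y)$. Set $Ph(x)=\mathbb E_xh(X')$. For fixed marginals, this is the Sinkhorn chain studied by Deb et al. (2023).

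Every $u$ below differs by a function of at most linear growth from one whose Hessian is bounded and uniformly positive definite, and $a,b$ have at most linear growth. Thus $p$ and $q$ have Gaussian tails.

**Lemma 1.** *Fix $(u;a,b)$ and let $\mathcal Nh=\mathcal S(u+h;a,b)-\mathcal S(u;a,b)$.*

*(i) The derivative of $\mathcal S(u;a,b)(x)$ in the direction $(h;\dot a,\dot b)$ is $\mathbb E_x[h(X')-\dot a(X')+\dot b(Y)]$. Its $j$-th derivative in $x$ is the $j$-th cumulant of $Y$.*

*(ii) $\mathcal N$ is monotone and commutes with adding constants, so it is nonexpansive for $\|\cdot\|$ and $\operatorname{osc}$. The maps $e^{\pm h}\mapsto e^{\pm\mathcal Nh}$ are concave, and $e^{\pm\mathcal Nh}\le Pe^{\pm h}$.*

*(iii) If $b$ is $C^1$ with bounded gradient, then $\mathbb E_xX'=x+\mathbb E_x\nabla b(Y)$.*

**Proof** Differentiating (2) gives (i). For (ii), we have $e^{\mathcal Nh(x)}=\mathbb E_x\big[1/\mathbb E[e^{-h(X')}|Y]\big]$, and the harmonic mean is increasing, concave, and at most the arithmetic mean. For (iii), use $\mathbb E[X'|Y]=\nabla v(Y)$ and $0=\int\nabla_yq\,\mathrm dy=\mathbb E_x[x-\nabla v(Y)+\nabla b(Y)]$. □

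## 4. Forgetting with Hölder Errors

**Assumption A1** (Brownian reference)**.** *The cost is (1).*

**Assumption A2** (Smooth marginals)**.** *The densities $\mu_\star,\nu_\star$ are positive, $C^\infty$, and independent of $\varepsilon$.*

They may be multimodal and need not be close to each other.

**Assumption A3** (Hölder errors)**.** *For some $0<\alpha\le\beta\le1$, some $0<\delta\le1$, and all $k$,*

$$[\log(\mu_{\star,k}/\mu_\star)]_\alpha\le\delta,\qquad[\log(\nu_{\star,k}/\nu_\star)]_\beta\le\delta.$$

We call such a sequence *admissible*. The case $\alpha=\beta=1$ is the score assumption of Deng et al. (2023) on a compact space. Each log-ratio vanishes somewhere, so it is $O(\delta)$ uniformly. Constants $c,C>0$ depend only on $d,\mu_\star,\nu_\star,\alpha,\beta$.

Let $\rho_n$ be the least number such that

$$\operatorname{osc}(\varphi_n-\varphi_n')\le\rho_n\operatorname{osc}(\varphi_0-\varphi_0')$$

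for any two runs that use the same admissible sequence. The *forgetting time* is $\tau=\min\{n:\rho_n\le1/2\}$. Half-steps are nonexpansive, so exchanging the marginals changes $\tau$ by at most one. The ordering $\alpha\le\beta$ therefore loses nothing. Define

$$\Gamma=\begin{cases}1,&\alpha+\beta>1,\\ \log(1/\varepsilon),&\alpha+\beta=1,\\ \varepsilon^{-(1-\alpha-\beta)/2},&\alpha+\beta<1.\end{cases}$$

**The threshold and proof sketches** After rescaling, the chain makes steps of order one on a torus of side $L$. Assumption A3 allows waves of unit wavelength with amplitudes $\delta L^{-\alpha}$ and $\delta L^{-\beta}$. If the waves are a quarter period apart and flip sign together at random, their first-order effects cancel. A drift of order $\delta^2L^{-\alpha-\beta}$ remains (Lemma 6). Directing it towards two separate regions creates a barrier of height $\delta^2L^{1-\alpha-\beta}$, and concavity transfers the barrier to the nonlinear iteration (Lemma 7).

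For the upper bound, we prove a $C^{2,\alpha}$ estimate along one run, uniformly in $k$ and $\varepsilon$ (Lemmas 2 and 3). Young's argument then shows that the chain is nearly Gaussian at scales up to a small multiple of $L/\Gamma$ (Lemma 4). Crossing the torus takes $O(\Gamma)$ such stretches (Lemma 5).

**Theorem 1.** *Assume A1–A3. There are $\delta_0,\varepsilon_0,C>0$ such that, for $\delta\le\delta_0$, $\varepsilon\le\varepsilon_0$, and all $n$,*

$$\rho_n\le\exp\Big(C\varepsilon^{-1}\log(1/\varepsilon)-\varepsilon e^{-C\Gamma}n\Big).$$

**Theorem 2.** *Assume A1 and A2, let $\alpha+\beta<1$, and fix $\delta\in(0,1]$. For all sufficiently small $\varepsilon$ there is an integer $n\ge\exp(c\delta^2\Gamma)$ with $\tau>n$. Moreover, there are an admissible sequence of smooth densities, with log-ratios uniformly bounded by $C\varepsilon^{\alpha/2}$, and a run $(\pi_{2k-1})$ using it, such that:*

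*(a) Another run, with the same marginals and a different initialization, satisfies $\mathrm{KL}(\pi'_{2k-1}|\pi_{2k-1})\ge c$ for all $1\le k\le n$.*

*(b) Another admissible run, with the same initialization, the same $\nu_{\star,k}$, and $\|\nabla\log(\mu'_{\star,k}/\mu_{\star,k})\|\le n^{-1/2}$, satisfies $\mathrm{KL}(\pi'_{2n-1}|\pi_{2n-1})\ge c$.*

For fixed $\delta\le\delta_0$ and $\varepsilon\to0$, the theorems give three regimes.

| Errors | Forgetting time |
|---|---|
| $\alpha+\beta>1$ | $\tau\le C\varepsilon^{-2}\log(1/\varepsilon)$, and $\limsup_n\rho_n^{1/n}\le1-c\varepsilon$ |
| $\alpha+\beta=1$ | $\tau\le\varepsilon^{-C}$ |
| $\alpha+\beta<1$ | $\log\tau\asymp\varepsilon^{-(1-\alpha-\beta)/2}$ |

The order $\varepsilon$ of the asymptotic rate cannot be improved in general. For exact uniform marginals, $P$ at the fixed point is a Gaussian convolution with eigenvalue $e^{-4\pi^2\varepsilon}$.

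Every pair of marginals in Theorem 2 has densities bounded above and below uniformly in $\varepsilon$. This is the regime where Chizat et al. (2024) obtain polynomial rates for a fixed pair. The slowdown comes from switching between pairs.

The time $\tau$ also controls uniform-in-time stability, which Deligiannidis et al. (2021) studied for fixed marginals. Suppose two admissible sequences differ by at most $t$ in log-density. Replacing one iteration at a time shows that runs with a common initialization stay within $4t\sum_j\rho_j\le8t\tau$ in oscillation. The stability constant is thus polynomial when $\alpha+\beta\ge1$, and Theorem 2(b) shows that it is not polynomial otherwise.

## 5. Conclusions and Limitation

Approximate IPF forgets in polynomial time exactly when its two errors have at least one derivative between them. In particular, an accurate score for one marginal compensates for any Hölder roughness in the other. Uniform accuracy of both densities does not suffice.

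The proofs use the flat torus and the Brownian reference, and Theorem 1 needs $\delta$ below a constant. We do not determine the best polynomial power of $\tau$, or the sharp dependence of $\log\tau$ on $\delta$. Theorem 2 is a worst-case statement and does not assert that a given training method produces such errors.

## References

Berman, R. J. The Sinkhorn Algorithm, Parabolic Optimal Transport and Geometric Monge–Ampère Equations. *Numerische Mathematik*, 2020.

Chen, Y., Georgiou, T. T., and Pavon, M. Entropic and Displacement Interpolation: a Computational Approach using the Hilbert Metric. *SIAM J. Appl. Math.*, 2016.

Chen, Y., Deng, W., Fang, S., et al. Provably Convergent Schrödinger Bridge with Applications to Probabilistic Time Series Imputation. *ICML*, 2023.

Chiarini, A., Conforti, G., Greco, G., and Tamanini, L. A Semiconcavity Approach to Stability of Entropic Plans and Exponential Convergence of Sinkhorn's Algorithm. *arXiv:2412.09235*, 2024.

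Chizat, L., Delalande, A., and Vaškevičius, T. Sharper Exponential Convergence Rates for Sinkhorn's Algorithm in Continuous Settings. *arXiv preprint*, 2024.

Cordero-Erausquin, D. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 1999.

Deb, N., Kim, Y.-H., Pal, S., and Schiebinger, G. Wasserstein Mirror Gradient Flow as the Limit of the Sinkhorn Algorithm. *arXiv preprint*, 2023.

Deligiannidis, G., De Bortoli, V., and Doucet, A. Quantitative Uniform Stability of the Iterative Proportional Fitting Procedure. *arXiv:2108.08129*, 2021.

Deng, W., Chen, Y., Yang, N. T., Du, H., Feng, Q., and Chen, R. T. Q. On Convergence of Approximate Schrödinger Bridge with Bounded Cost. *ICML Workshop on New Frontiers in Learning, Control, and Dynamical Systems*, 2023.

Deng, W., Chen, Y., Yang, N. T., Du, H., Feng, Q., and Chen, R. T. Q. Reflected Schrödinger Bridge for Constrained Generative Modeling. *arXiv:2401.03228*, 2024.

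Doeblin, W. and Fortet, R. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France*, 1937.

Dvurechensky, P., Gasnikov, A., and Kroshnin, A. Computational Optimal Transport: Complexity by Accelerated Gradient Descent Is Better Than by Sinkhorn's Algorithm. *ICML*, 2018.

Flandoli, F., Issoglio, E., and Russo, F. Multidimensional Stochastic Differential Equations with Distributional Drift. *Trans. Amer. Math. Soc.*, 2017.

Franklin, J. and Lorenz, J. On the Scaling of Multidimensional Matrices. *Linear Algebra Appl.*, 1989.

Huang, R. and Kumagai, T. Stability and Instability of Gaussian Heat Kernel Estimates for Random Walks among Time-Dependent Conductances. *Electron. Commun. Probab.*, 2016.

Reimann, P. Brownian Motors: Noisy Transport Far from Equilibrium. *Physics Reports*, 2002.

Saloff-Coste, L. and Zúñiga, J. Merging and Stability for Time Inhomogeneous Finite Markov Chains. *arXiv:1004.2296*, 2010.

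Young, L. C. An Inequality of the Hölder Type, Connected with Stieltjes Integration. *Acta Math.*, 1936.

## A. Proof of the Upper Bound

We use the periodic form of the Brenier–Caffarelli theory (Cordero-Erausquin, 1999). Under A2 there is a smooth $U$ with $D^2U>0$ such that $\phi=|x|^2/2-U$ is $\mathbb Z^d$-periodic and $\nu_\star(\nabla U)\det D^2U=\mu_\star$. The function $\phi$ is a Kantorovich potential for the cost $\mathrm{dist}^2/2$, the map $\nabla U$ is optimal, and $\mathrm{dist}(x,\nabla U(x))=|x-\nabla U(x)|$.

Put $u_\star=L^2U(\cdot/L)$ and fix $\lambda$ with $2\lambda I\le D^2u_\star\le(2\lambda)^{-1}I$. The *reference run* is the run with $u_0=u_\star$. Lemma 8 with exponent one and the Monge–Ampère equation give

$$\|\mathcal S(u_\star;a_\star,b_\star)-u_\star\|+\|\nabla(\mathcal S(u_\star;a_\star,b_\star)-u_\star)\|\le C/L.\tag{3}$$

If $\beta=1$, we lower the exponents slightly while keeping their sum above one. This changes $\delta$ by a constant factor. So in this appendix $\alpha\le\beta<1$. Note that $[a_k]_\alpha+[b_k]_\alpha\le CL^{-\alpha}$ and $[b_k]_\beta\le CL^{-\beta}$.

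**Lemma 2.** *For every $\kappa>0$, if $\delta$ and $\varepsilon$ are small enough, the reference run satisfies $\operatorname{osc}(u_k-u_\star)\le\kappa L^2$ for all $k$.*

**Proof** We first consider exact IPF from any initialization, following Dvurechensky et al. (2018). For $k\ge1$, $u_k$ is convex and $\varphi_k$ is periodic, so $\varepsilon\varphi_k$ is $C$-Lipschitz. Let $J(\varphi)=\mu_\star(\varphi)+\nu_\star(\psi)$, where $\psi$ is the half-step from $\varphi$. This functional is concave. Its gradient at $\varphi_k$ is $\mu_\star-\tilde\mu_k$, where $\tilde\mu_k=e^{\varphi_k-\varphi_{k+1}}\mu_\star$, and

$$J(\varphi_{k+1})-J(\varphi_k)=\mathrm{KL}(\mu_\star|\tilde\mu_k)+\mathrm{KL}(\nu_\star|e^{\psi_k-\psi_{k+1}}\nu_\star).$$

Put $\Delta_k=J(\phi/\varepsilon)-J(\varphi_k)$. Concavity and Pinsker's inequality give $\Delta_{k+1}\le\Delta_k-c\varepsilon^2(\Delta_k)_+^2$ for $k\ge1$. Hence $\Delta_k\le C/(\varepsilon^2k)$ for $k\ge2$.

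We claim that for some $t\ge1$ and all small $\varepsilon$, every exact run has $\operatorname{osc}(\varepsilon\varphi_n-\phi)\le\kappa/2$ at $n=\lceil t/\varepsilon\rceil$. Otherwise, take counterexamples with $t\to\infty$ and $\varepsilon\to0$. Modulo constants, a subsequence of $\varepsilon\varphi_n$ converges uniformly to a Lipschitz function $f$ with $\operatorname{osc}(f-\phi)\ge\kappa/2$. By Laplace's principle,

$$\varepsilon J(\varphi_n)\to\mu_\star(f)+\nu_\star(f^c),\qquad f^c(y)=\min_x\{\mathrm{dist}(x,y)^2/2-f(x)\},$$

and the same holds for $\phi$. Since $\varepsilon\Delta_n\le C/t$, the function $f$ is a Kantorovich potential. Complementary slackness gives $\nabla f=x-\nabla U=\nabla\phi$ almost everywhere, a contradiction.

An approximate step differs from an exact step by at most $C\delta$ in supremum norm. For $k\ge n$, comparison with the exact run started at $u_{k-n}$ gives $\operatorname{osc}(u_k-u_\star)\le\kappa L^2/2+Cn\delta$. For $k<n$, (3) gives the bound $Cn(\delta+1/L)$. Both are at most $\kappa L^2$ when $\delta$ and $\varepsilon$ are small. □

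The next proofs freeze coefficients, as in Schauder theory. Let $K_\Sigma$ be convolution with the Gaussian law $N(0,\Sigma)$, and write $K_t=K_{tI}$. Put $\operatorname{mod}(f,r)=\sup_{|x-x'|\le r}|f(x)-f(x')|$. For bounded continuous $f$,

$$\operatorname{mod}(f,r)\le C\int_0^r\|\nabla K_{s^2}f\|\,\mathrm ds.\tag{4}$$

Indeed, $f-K_{r^2}f=-\int_0^rs\Delta K_{s^2}f\,\mathrm ds$ and $s\|\Delta K_{s^2}f\|\le C\|\nabla K_{s^2/4}f\|$. Also $r\|\nabla K_{r^2}f\|$ is at most the integral in (4), because the integrand decreases.

Along the reference run let $\Sigma_k=2(D^2u_k)^{-1}$. Fix $x_0$ and put $S_{k,n}=\sum_{i=k}^{n-1}\Sigma_i(x_0)$. Any sequence $f_k$ of polynomial growth satisfies

$$f_n=K_{S_{n',n}}f_{n'}+\sum_{k=n'}^{n-1}K_{S_{k+1,n}}E_k,\qquad E_k=f_{k+1}-K_{\Sigma_k(x_0)}f_k.\tag{5}$$

Call $\chi$ a *test function at scale $s$* if $|\chi|+s|\nabla\chi|\le s^{-d}(1+|x-x_0|/s)^{-d-3}$. Suppose $cI\le\Sigma_k(x_0)\le CI$ for $k<n$, and let $r\ge r_0$ with $r_0\in(0,1]$. For $j\le3$, each component of $D^jK_{r^2}K_{S_{k+1,n}}E_k(x_0)$ then has the form

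$$C_{r_0}s_i^{-j}\int\chi E_k,\qquad s_i=(1+r^2+i)^{1/2},\quad i=n-1-k,\tag{6}$$

with $\chi$ a test function at scale $s_i$.

**Lemma 3.** *If $\delta$ and $\varepsilon$ are small enough, the reference run satisfies, for all $k$,*

$$\lambda I\le D^2u_k\le\lambda^{-1}I,\qquad[D^2u_k]_\alpha+\|D^3u_k\|\le CL^{-\alpha}.$$

**Proof** We prove the Hessian bounds and $[D^2u_k]_\alpha\le m:=ML^{-\alpha}$ by induction. Here $M$ is large, constants do not depend on $M$, and $L$ is so large that $m\le1$. The case $k=0$ is clear. Assume the bounds for $k<n$. Lemma 8 gives $\|D^3u_n\|\le Cm$.

Fix $k<n$ and let $F_x(\Sigma)=K_\Sigma u_k(x)-\log\det\Sigma$. By (16), up to an additive constant,

$$u_{k+1}(x)=F_x(\Sigma_k(x))-a_k(x)+b_k(\nabla u_k(x))+O(m^2+L^{-\alpha}).$$

The gradient of $F_x$ is

$$\tfrac12K_\Sigma D^2u_k(x)-\Sigma^{-1}=\Sigma_k(x)^{-1}-\Sigma^{-1}+O(m).$$

Replacing $\Sigma_k(x)$ by $\Sigma_k(x_0)$ therefore costs $O(m^2(1+|x-x_0|)^{2\alpha})$. Thus, for $f_k=u_k$ in (5),

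$$|E_k(x)-\mathrm{const}|\le CL^{-\alpha}(1+|x-x_0|)^\alpha+Cm^2(1+|x-x_0|)^{2\alpha}.$$

Let $\vartheta\in(0,1)$, take $L\ge1/\vartheta$, and set $n'=\max(0,n-\lceil\vartheta^2L^2\rceil)$. For $r_0\le r\le\vartheta L$, apply $D^3K_{r^2}$ to (5) at $x_0$. Since $s_i\le2\vartheta L$, the sum contributes at most

$$C_{r_0}(1+M^2\vartheta^\alpha)L^{-\alpha}\sum_is_i^{\alpha-3}\le C_{r_0}(1+M^2\vartheta^\alpha)L^{-\alpha}r^{\alpha-1}.$$

The initial term contributes at most $C(1+\kappa\vartheta^{-3})/L$. This follows from $u_0=u_\star$ if $n'=0$, and from Lemma 2 otherwise. Lemma 2 gives the same bound for $\|D^3K_{r^2}u_n\|$ when $r\ge\vartheta L$. For $r\le r_0$, use $\|D^3u_n\|\le Cmr_0^{1-\alpha}r^{\alpha-1}$.

By periodicity only $r\le\sqrt dL$ matters. There $1/L\le CL^{-\alpha}r^{\alpha-1}$, so (4) yields

$$L^\alpha[D^2u_n]_\alpha\le Cr_0^{1-\alpha}M+C_{r_0}(1+M^2\vartheta^\alpha+\kappa\vartheta^{-3}).$$

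Choose in order $r_0$ with $Cr_0^{1-\alpha}\le1/2$, then $M\ge6C_{r_0}$, then $\vartheta$ with $M^2\vartheta^\alpha\le1$, and finally $\kappa=\vartheta^3$. The right side is then at most $M$.

Smoothing at scale $\vartheta L$ now gives $\|D^2(u_n-u_\star)\|\le CM\vartheta^\alpha+C\kappa\vartheta^{-2}$. This is at most $\lambda$ if $\vartheta$ was chosen small enough, which closes the induction. □

Let $P_k$ be the kernel of $(u_k;a_k,b_k)$ along the reference run. Fix $\gamma\in(\max(\beta,1-\alpha),1)$. For $\theta\in(0,1/2)$, to be chosen, define

$$R=\frac{\theta L}{\Gamma},\qquad\omega(r)=\Big(\frac rR\Big)^\gamma+\Big(\frac r{\theta L}\Big)^\beta,\qquad\|h\|_*=\|\nabla h\|+\sup_{r>0}\frac{\operatorname{mod}(\nabla h,r)}{\omega(r)}.$$

Then $R\to\infty$ as $L\to\infty$, and $1\le\omega(R)\le2$. For $t\ge1$ we have $t^\beta\omega(r)\le\omega(tr)\le t^\gamma\omega(r)$. Put $\sigma=\theta^\alpha+\theta^{1-\beta}$. Until $\theta$ is fixed, constants do not depend on it.

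**Lemma 4.** *Let $h$ be periodic with $\|h\|_*\le1$. Then $\|D^2P_kh\|\le C\omega(1)$. Moreover, for every $x_0$ and every test function $\chi$ at a scale $s\in[1,2R]$,*

$$\Big|\int\chi\,(P_kh-K_{\Sigma_k(x_0)}h)\Big|\le C\sigma\,\omega(s)/s.\tag{7}$$

**Proof** Drop the index $k$. Put $H=D^2u$, $W=Y-\nabla u(x)$, and $Z=X'-x$. Let $\mathbb E^0_x$ be the law obtained by replacing $b$ with zero. By Lemma 1(iii), $\mathbb E^0_xZ=0$ for all $x$. The density of $\mathbb E_x$ with respect to $\mathbb E_x^0$ is proportional to $e^{\tilde b}$, where

$$\tilde b=b(Y)-b(\nabla u(x))=O(L^{-\beta}(1+|W|)).$$

Lemma 8 and Gaussian integration by parts give

$$\mathbb E_xZ=\mathbb E_x^0[Z\tilde b]+O(L^{-2\beta})=(\nabla K_{H(x)}b)(\nabla u(x))+O(L^{-\alpha-\beta}).$$

Set $B(x)=(K_{H(x)}b)(\nabla u(x))$. We have $\|\nabla H\|\le CL^{-\alpha}$ and $\|D^jK_{H(x)}b\|\le CL^{-\beta}$ for $j=1,2$. The chain rule therefore gives $\|\nabla B\|\le CL^{-\beta}$ and

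$$\mathbb E_xZ=\tfrac12\Sigma(x)\nabla B(x)+O(L^{-\alpha-\beta}).\tag{8}$$

Since $\|B-b\circ\nabla u\|\le CL^{-\beta}$, we also have $\operatorname{mod}(B,r)\le C(r/L)^\beta$ for $r\ge1$.

Taylor's formula reads

$$h(X')=h(x)+\nabla h(x)\cdot Z+O(\omega(1)(1+|Z|^2)).\tag{9}$$

The matrix $D^2Ph(x)$ is the joint cumulant of $(h(X'),W,W)$. The remainder in (9) contributes $O(\omega(1))$ to it. The cumulant of $(Z,W,W)$ vanishes under $\mathbb E_x^0$, being the second derivative of $\mathbb E_x^0X'=x$. Under $\mathbb E_x$ it is therefore $O(L^{-\beta})=O(\omega(1))$. This proves the first claim.

Applying Lemma 8 to the remainder in (9), and using (8), we obtain

$$Ph(x)=K_{\Sigma(x)}h(x)+\tfrac12(\Sigma\nabla h)(x)\cdot\nabla B(x)+O(L^{-\alpha}\omega(1)).$$

Let $\Sigma^t(x)=(1-t)\Sigma(x_0)+t\Sigma(x)$ and $V(x)=\frac12\int_0^1(K_{\Sigma^t(x)}\nabla h)(x)\,\mathrm dt$. At a fixed covariance in this range, the second and third derivatives of $K_\Sigma h$ are $O(\omega(1))$. Hence

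$$\nabla V(x)=\tfrac12\int_0^1(D^2K_{\Sigma^t(x)}h)(x)\,\mathrm dt+O(L^{-\alpha}\omega(1)).$$

Also $\|\nabla V\|+\|V-\nabla h/2\|\le C\omega(1)$, so $\operatorname{mod}(V,r)\le C\omega(r)$ for $r\ge1$. Since $\partial_\Sigma K_\Sigma=\frac12D^2K_\Sigma$, we conclude that

$$Ph-K_{\Sigma(x_0)}h=(\Sigma-\Sigma(x_0)):\nabla V+\tfrac12(\Sigma\nabla h)\cdot\nabla B+O(L^{-\alpha}\omega(1)).$$

Apply Lemma 9 to both products. In the first, the undifferentiated factor vanishes at $x_0$ and has modulus $C(r/L)^\alpha$. In the second, it is bounded and has modulus $C(\omega(r)+(r/L)^\alpha)$. For $r\le L$ we have $(r/L)^\beta\le\min\{(r/L)^\alpha,\omega(r)\}$. So the left side of (7) is at most

$$C\frac{(s/L)^\beta}{s}+C\sum_{r\in\{1,2,4,\dots\},\ r\le s}\frac{(r/L)^\alpha\omega(r)}r.$$

The first term is at most $C\theta^\beta\omega(s)/s$. Because $\alpha+\gamma>1$, the part $(r/R)^\gamma$ of $\omega$ contributes at most $C\theta^\alpha\omega(s)/s$ to the sum. The other part contributes at most

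$$C\theta^{-\beta}\sum_{r\in\{1,2,4,\dots\},\ r\le L}\frac{(r/L)^{\alpha+\beta}}r\le C\theta^{-\beta}\frac\Gamma L=\frac{C\theta^{1-\beta}}R\le C\theta^{1-\beta}\frac{\omega(s)}s.$$

This proves (7). □

**Lemma 5.** *There is $\tau_0=L^2e^{C\Gamma}$ such that, for all $k,n$ and all continuous periodic $h$,*

$$\operatorname{osc}(P_{k+n-1}\cdots P_kh)\le CL^2e^{-n/\tau_0}\operatorname{osc}h.$$

**Proof** We use a two-norm inequality in the manner of Doeblin & Fortet (1937). Let $N=\lceil R^2\rceil$ and consider a block of $N$ steps. All estimates are uniform in its starting time, which we label zero. Put $h_{k+1}=P_kh_k$ and $A=\max_{k\le N}\|h_k\|_*$.

*The two-norm inequality.* For $1\le n\le N$, let $I=\|h_0\|_*$. When $n=N$, we may instead take $I=R^{-1}\operatorname{osc}h_0$. With either choice,

$$\|\nabla K_{S_{0,n}}h_0\|\le CI,\qquad\|D^2K_{r^2}K_{S_{0,n}}h_0\|\le CI\omega(r)/r\quad(0<r\le R).$$

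For $r_0\le r\le R$, (5)–(7) give

$$|D^jK_{r^2}(h_n-K_{S_{0,n}}h_0)(x_0)|\le C_{r_0}\sigma A\sum_{i<N}\frac{\omega(s_i)}{s_i^{j+1}}\le C_{r_0}\sigma A\begin{cases}R,&j=0,\\1,&j=1,\\\omega(r)/r,&j=2.\end{cases}\tag{10}$$

For $r\le r_0$, Lemma 4 gives $\|D^2K_{r^2}h_n\|\le CA\omega(1)\le CAr_0^{1-\gamma}\omega(r)/r$.

Inequality (4) now bounds $\operatorname{mod}(\nabla h_n,r)$ for $r\le R$. We also have $\|\nabla h_n\|\le\|\nabla K_1h_n\|+C\operatorname{mod}(\nabla h_n,1)$. For $r>R$, we have $\operatorname{mod}(\nabla h_n,r)\le2\|\nabla h_n\|\omega(r)$. Together,

$$\|h_n\|_*\le C_1I+(Cr_0^{1-\gamma}+C_{r_0}\sigma)A,$$

where $C_1\ge1$ does not depend on $r_0$ or $\theta$. Choose $r_0$, and then $\theta$ small, so that the bracket is at most $1/(8C_1)$. The first choice of $I$ gives $A\le2C_1\|h_0\|_*$. The second then gives

$$R\|h_N\|_*\le\tfrac14R\|h_0\|_*+C_1\operatorname{osc}h_0.\tag{11}$$

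*Reaching a ball.* Taking $j=0$ and $r=1$ in (10), and removing $K_1$ at a cost $CA$, yields

$$|h_N(x_0)-K_{S_{0,N}}h_0(x_0)|\le C(\sigma+R^{-1})R\|h_0\|_*.\tag{12}$$

Let $\varrho=1/(8C_1)$; balls are taken on the torus. Take a smooth bump $0\le h_0\le1$ that equals one on $B(z,\varrho R/2)$, vanishes outside $B(z,\varrho R)$, and has $R\|h_0\|_*\le C$. Since $S_{0,N}$ is comparable to $R^2$ times the identity, $K_{S_{0,N}}h_0(x_0)\ge2c_2$ for $x_0\in B(z,2R)$. Here $c_2>0$ does not depend on $\theta$. Fix $\theta$ so small that, for large $L$, (12) implies

$$P_{N-1}\cdots P_0\mathbf 1_{B(z,\varrho R)}\ge c_2\mathbf 1_{B(z,2R)}.$$

Let $J=\lceil\sqrt dL/R\rceil\le C\Gamma$. Chaining centers at distance at most $R$ shows that $J$ blocks map $\mathbf 1_{B(z,\varrho R)}$ to a function that is everywhere at least $c_2^J$.

*Contraction.* Put $\Lambda(h)=\max\{\operatorname{osc}h,\ R\|h\|_*/(2C_1)\}$. By (11), a block does not increase $\Lambda$, and afterwards the second entry is at most $\frac34\Lambda(h)$.

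Suppose $\Lambda(h)\le1$ and normalize so that $0\le h\le1$. Replacing $h$ by $1-h$ if necessary, assume $h(0)\le1/2$. Since $\|\nabla h\|\le2C_1/R$, we have $h\le1-\frac14\mathbf 1_{B(0,\varrho R)}$. Thus $J$ blocks multiply $\Lambda$ by at most $1-c_2^J/4$.

Finally, the cumulant formulas give $\|\nabla P_kh\|+\|D^2P_kh\|\le C\operatorname{osc}h$ for any continuous periodic $h$. Hence $\Lambda(P_kh)\le CL^2\operatorname{osc}h$. Since $4JNc_2^{-J}\le L^2e^{C\Gamma}$, the lemma follows. □

**Proof** [Proof of Theorem 1] Divide time into rounds of $n_1=\lceil4\tau_0\log L\rceil$ steps. By Lemma 5, the product $Q$ of the reference kernels in a round contracts oscillation by the factor $1/L$.

Let $h$ and $h^+$ be the differences between another run and the reference run before and after a round. Iterating Lemma 1(ii) gives $-\log Qe^{-h}\le h^+\le\log Qe^h$. By Hoeffding's lemma,

$$\operatorname{osc}h^+\le L^{-1}\operatorname{osc}h+\tfrac14(\operatorname{osc}h)^2.$$

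So a round halves the oscillation when it is at most one. When it exceeds one, compare with the intermediate difference $h/\operatorname{osc}h$. Nonexpansiveness then gives $\operatorname{osc}h^+\le\operatorname{osc}h-1/2$.

After one iteration any two runs are within $CL^2$ in oscillation. Since $\log n_1\le CL$, after $CL^2$ rounds every run is, and stays, within $r=1/(2n_1L)$ of the reference run. From then on its kernels satisfy $P_k'\ge e^{-2r}P_k$ by (2). Their product over a round therefore contracts oscillation by the factor $1/L+2n_1r=2/L$.

By Lemma 1(i), these products are the derivatives of the iteration. Integrating along the segment between two initializations gives $\rho_n\le(2/L)^{n/n_1-CL^2}$, which implies the theorem. □

## B. Proof of the Lower Bound

Let $\alpha+\beta<1$. The small constants $c_3,c_4,c_5,p_0\in(0,1)$ below do not depend on $\delta$, and $L$ is large in terms of all of them and of $\delta$. Put

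$$\eta_a=c_3\delta L^{-\alpha},\qquad\eta_b=c_3c_4\delta L^{-\beta},\qquad\mathsf v=\eta_a\eta_b.$$

Then $\eta_b\le c_4\eta_a$ and $L\mathsf v=c_3^2c_4\delta^2\Gamma\to\infty$. Choose $\xi\in[1,2]\cap(2\pi/L)\mathbb Z$, let $T=(\nabla u_\star)^{-1}$, and define the periodic functions

$$f(x)=\cos(\xi x_1),\qquad g(y)=\sin(4\pi T_1(y)/L)\,\sin(\xi T_1(y)).$$

Let $\zeta_k$ be independent uniform signs, with expectation $\mathbf E$. Starting from $u_0=u_\star$, run aIPF with

$$a_k=a_\star+(u_k-u_\star)+\zeta_k\eta_af+\mathrm{const},\qquad b_k=b_\star+\zeta_k\eta_bg+\mathrm{const},\tag{13}$$

where the constants normalize the densities. The map (2) depends on $u$ and $a$ only through $u-a$. Up to constants, step $k$ is therefore the step of the triple $(u_\star;a_\star+\zeta_k\eta_af,b_\star+\zeta_k\eta_bg)$. Its difference map $\mathcal N^{\zeta_k}$ depends only on $\zeta_k$.

Adding the two waves to $(a_\star,b_\star)$ multiplies the second integrand in (2) by $e^\Theta$, where

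$$\Theta(y)=\zeta\eta_bg(y)-\log\mathbb E[e^{\zeta\eta_af(X')}|Y=y],\qquad\|\Theta\|\le2\eta_a.\tag{14}$$

This changes both $\mathcal S$ and its gradient $\mathbb E_xY$ by $O(\eta_a)$. By (3), the oscillation and Lipschitz constant of $u_k-u_\star$, and hence of $a_k-a_\star$, are $O(\eta_a)$. Those of $b_k-b_\star$ are $O(\eta_b)$. A Hölder seminorm is at most the larger of these two quantities. So for small $c_3$, every choice of signs satisfies A3 with $\delta/2$, and the log-ratios are $O(\varepsilon^{\alpha/2})$.

**Lemma 6.** *Let $h$ be smooth, with $\|\nabla h\|\le p_0$ and $\|D^2h\|+\|D^3h\|\le C\mathsf v$. Let $m^\zeta_h(x)=\mathbb E_x[X_1'-x_1]$ for the triple $(u_\star+h;a_\star+\zeta\eta_af,b_\star+\zeta\eta_bg)$. Then $|m_h^\zeta|\le C\eta_b$, and uniformly in $x$ as $L\to\infty$,*

$$\tfrac12(m_h^++m_h^-)(x)=-\mathsf v\big[\mathsf k(x)\sin(4\pi x_1/L)+O(p_0+c_4)+o(1)\big],\qquad\mathsf k(x)\ge c.$$

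**Proof** By Lemma 1(iii), $m_h^\zeta=\zeta\eta_b\mathbb E^\zeta_x\partial_1g(Y)+O(1/L)$, where $\mathbb E^\zeta_x$ refers to the stated triple. This gives the first bound.

Let unmarked expectations refer to $(u_\star+h;a_\star,b_\star)$. Formula (14) also holds for this triple, and it gives $\Theta=-\zeta\eta_a\mathbb E[f(X')|Y]+O(\eta_b+\eta_a^2)$. Expanding $e^\Theta$ and averaging over $\zeta$,

$$\tfrac12(m_h^++m_h^-)=-\mathsf v\operatorname{Cov}_x(\partial_1g(Y),f(X'))+O(\eta_b^2+\eta_b\eta_a^2+1/L).$$

The error is $\mathsf v(O(c_4)+o(1))$.

Put $H=D^2u_\star(x)$, $s=(H^{-1})_{11}$, $W=Y-\nabla(u_\star+h)(x)$, and $\Xi=(H^{-1}W)_1$. Since $\|DT\|\le C$ and $\|D^2T\|\le C/L$,

$$\partial_1g(Y)=\xi s\sin(4\pi x_1/L)\cos(\xi(x_1+\Xi))+O\big(p_0+(1+|W|^2)/L\big).$$

By Lemma 8, at a cost $o(1)$ we may treat $\Xi$ and $X_1'-x_1-\Xi$ as independent $N(0,s)$ variables. The claimed formula follows with

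$$\mathsf k(x)=\xi se^{-\xi^2s/2}\operatorname{Var}\cos(\xi(x_1+\Xi)).$$

The Gaussian variance equals $\frac12(1-e^{-\xi^2s})(1-e^{-\xi^2s}\cos2\xi x_1)$. It is bounded below because $c\le s\le C$. □

Put $\ell=c_5\mathsf v$, $D=p_0L/10$, and $e_L=e^{-\ell L/20}$. On $\mathbb R^d$ define the barriers

$$\bar h(x)=\frac{p_0}\ell\log\big(1+2e^{-\ell L/10}\cosh\ell x_1\big),\qquad\hat h=\min(\bar h,D).$$

Note that $\hat h=D$ when $|x_1|\ge L/5$. Define also

$$\mathcal M_\pm(e^h)=\tfrac12\sum_{\zeta\in\{-1,1\}}\exp\big(\pm\mathcal N^\zeta(\pm h)\big).$$

By Lemma 1(ii), both maps are monotone, concave, and homogeneous of degree one.

**Lemma 7.** *If $p_0,c_4,c_5$ are small enough, then $\mathcal M_\pm(e^{t\hat h})\le e^{t\hat h+e_L}$ for all $t\in[0,1]$. The same holds for the translate of $\hat h$ by $L/2$ in the first coordinate.*

**Proof** Let $w=p_0(1-e^{-\ell\bar h/p_0})$. Direct differentiation gives

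$$\partial_1\bar h=w\tanh\ell x_1,\qquad0\le\partial_1^2\bar h\le\ell w,\qquad|\partial_1^3\bar h|\le C\ell^2,\qquad|\partial_1\log w|\le\ell.$$

By Lemma 1(i), Taylor's formula, and the Gaussian tails in Lemma 8,

$$r^\zeta:=\pm\mathcal N^\zeta(\pm t\bar h)-t\bar h=\partial_1\bar h\int_0^tm^\zeta_{\pm s\bar h}\,\mathrm ds+O(t\ell w).$$

In particular $|r^\zeta|\le Ctw\eta_b$. For $|x_1|\le L/20$ we have $w\le2e_L$, so $r^\zeta\le e_L$.

For $L/20\le|x_1|\le L/5$, both $\tanh\ell x_1$ and $\sin(4\pi x_1/L)$ have the sign of $x_1$ and modulus at least $1/2$. Lemma 6 and $e^r\le1+r+r^2$ for $|r|\le1$ give

$$\tfrac12(e^{r^+}+e^{r^-})\le1+tw(-c\mathsf v+C\ell+C\eta_b^2)\le1,$$

since $\ell=c_5\mathsf v$ and $\eta_b^2\le c_4\mathsf v$.

Where $\bar h<D$, we have $|x_1|<L/5$, and the claim follows from $\hat h\le\bar h$. Elsewhere it follows from $\hat h\le D$. The same proof applies to the translate, because $\sin(4\pi x_1/L)$ has period $L/2$. □

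**Proof** [Proof of Theorem 2] Let $n=\lfloor e^{\ell L/50}\rfloor\ge\exp(c\delta^2\Gamma)$. Choose a smooth periodic $h_\circ$ with $0\le h_\circ\le D$ and $\|\nabla h_\circ\|\le C$, equal to $0$ for $|x_1|\le L/5$ and to $D$ for $|x_1-L/2|\le L/5$. Then $h_\circ\le\hat h$, and $D-h_\circ$ lies below the translate of $\hat h$.

(a) Start a second run at $u_\star+h_\circ$, and give it the marginals (13) of the first run. The difference of the runs satisfies $h_{k+1}=\mathcal N^{\zeta_k}h_k$ and $0\le h_k\le D$. Since $h_k$ is independent of $\zeta_k$, Jensen's inequality gives $\mathbf Ee^{h_{k+1}}\le\mathcal M_+(\mathbf Ee^{h_k})$. By Lemma 7 and induction,

$$\mathbf Ee^{h_k}\le e^{\hat h+ke_L}.$$

The same argument with $\mathcal M_-$ bounds $\mathbf Ee^{D-h_k}$ by the translated barrier.

Let $\mathcal D_k\ge0$ be the average of $h_k$ over $\{x_1=0\}$ plus the average of $D-h_k$ over $\{x_1=L/2\}$. Then

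$$\mathbf E\sum_{k=1}^n\mathcal D_k\le2n\big(2\ell^{-1}e^{-\ell L/10}+ne_L\big)\to0.$$

With probability tending to one, $\mathcal D_k\le1$ for all $k\le n$. On this event $\operatorname{osc}h_n\ge D-1$, so $\rho_n\ge1-1/D>1/2$ and $\tau>n$. Also, the average of $|\partial_1h_k|$ over the torus is at least $(D-1)/L\ge p_0/20$.

Let $q,q'$ be the conditional densities of the two runs at step $k-1$. By Lemma 1(i), $\partial_1h_k(x)$ is the difference of their means of $Y_1$. By Lemma 8, $\log\mathbb E_xe^{t(Y_1-\mathbb E_xY_1)}\le Ct^2$ under $q$ for all real $t$. The variational formula for entropy gives

$$\mathrm{KL}(q'(\cdot|x)\,|\,q(\cdot|x))\ge c|\partial_1h_k(x)|^2.$$

The ratio $q'/q$ is periodic in $y$, so projection to the torus preserves this entropy. The projections are the conditional laws of $\pi'_{2k-1}$ and $\pi_{2k-1}$, whose common first marginal is bounded below. Integrating in $x$ and applying the Cauchy–Schwarz inequality proves (a).

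(b) Start the second run at $u_\star$, and replace $a_k$ by $a_k-h_\circ/n+\mathrm{const}$ for $k<n$. In the original variables the scores change by at most $CL/n\le n^{-1/2}$, so the new sequence is admissible. Modulo constants, the difference of the runs satisfies

$$h_0=0,\qquad h_{k+1}=\mathcal N^{\zeta_k}(h_k+h_\circ/n).$$

Hence $0\le h_k\le kD/n$. Lemma 7 with $t=(k+1)/n$ gives inductively $\mathbf Ee^{h_k}\le e^{(k/n)\hat h+ke_L}$, and the translated bound for $kD/n-h_k$. So $\mathcal D_n\le1$ with probability tending to one, and the entropy argument in (a) applies at $k=n$.

Choosing signs for which both events occur completes the proof. □

## C. Auxiliary Results

**Lemma 8.** *Let $\alpha'\in(0,1]$. Suppose $\lambda I\le D^2u\le\lambda^{-1}I$, $[D^2u]_{\alpha'}\le m$, and $[a]_{\alpha'},[b]_{\alpha'}\le\eta\le m\le1$. Fix $x$ and put $H=D^2u(x)$. Let $\Phi$ be the density of $(W,Z)=(Y-\nabla u(x),X'-x)$. Let $\Phi_H$ be the density for which $W\sim N(0,H)$ and $Z|W\sim N(H^{-1}W,H^{-1})$. With constants depending only on $d$ and $\lambda$,*

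$$|\Phi-\Phi_H|(w,z)\le Cm\,e^{-c(|w|^2+|z|^2)}.\tag{15}$$

*Moreover, $u^+=\mathcal S(u;a,b)$ satisfies $\|\nabla u^+-\nabla u\|+\|D^3u^+\|\le Cm$ and*

$$u^+(x)=K_{2H^{-1}}u(x)+\log\det H-d-a(x)+b(\nabla u(x))+O(m^2+\eta).\tag{16}$$

**Proof** By translating and subtracting affine functions in (2), we may assume $x=0$, $\nabla u(0)=0$, and $u(0)=a(0)=b(0)=0$. Let $Q(z)=z\cdot Hz/2$ and $u^t=Q+t(u-Q)$ for $t\in[0,1]$. Mark the objects of the triple $(u^t;ta,tb)$ with a superscript $t$.

The point $z_w=(\nabla u^t)^{-1}(w)$ satisfies $|z_w|\le|w|/\lambda$. The Hessian bounds and $|a(z)-a(z')|\le1+|z-z'|$ give

$$p^t(z|w)\le Ce^{-c|z-z_w|^2},\qquad c|w|^2-C\le v^t(w)\le C(1+|w|^2).$$

Therefore $\Phi^t\le Ce^{-c(|w|^2+|z|^2)}$.

The functions $u-Q$, $a$, and $b$ are all bounded by $Cm(1+|\cdot|)^3$. Differentiating the normalized densities gives $|\partial_t\log\Phi^t|\le Cm(1+|w|+|z|)^3$. Since $\Phi^0=\Phi_H$, integration proves (15) for every $\Phi^t$. The derivative bounds follow from Lemma 1(i), because the first and third cumulants of $W$ vanish under $\Phi_H$.

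Finally, $\mathcal S(Q;0,0)(0)=\log\det H$, and by Lemma 1(i) and (15),

$$\frac{\mathrm d}{\mathrm dt}\mathcal S(u^t;ta,tb)(0)=\mathbb E^t[(u-Q)(Z)-a(Z)+b(W)]=K_{2H^{-1}}(u-Q)(0)+O(m^2+\eta).$$

As $K_{2H^{-1}}Q(0)=d$, this proves (16). □

The last lemma is Young's dyadic argument, stopped at unit scale.

**Lemma 9.** *Let $\omega_1,\omega_2$ be nondecreasing on $[1,\infty)$, with $\omega_i(tr)\le t\omega_i(r)$ for $t\ge1$. Let $f$ be continuous and $g$ be $C^1$. Suppose $\operatorname{mod}(f,r)\le\omega_1(r)$ and $\operatorname{mod}(g,r)\le\omega_2(r)$ for $r\ge1$, and $\|\nabla g\|\le\omega_2(1)$. For every test function $\chi$ at a scale $s\ge1$ around $x_0$,*

$$\Big|\int\chi f\,\partial_jg\Big|\le C|f(x_0)|\frac{\omega_2(s)}s+C\sum_{r\in\{1,2,4,\dots\},\ r\le s}\frac{\omega_1(r)\omega_2(r)}r.$$

**Proof** Put $f_r=K_{r^2}f$ and $g_r=K_{r^2}g$. For $r\ge1$ we have $\|f-f_r\|+r\|\nabla f_r\|\le C\omega_1(r)$, and likewise for $g$. Let $\bar s$ be the largest power of two not exceeding $s$, and write

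$$f=(f-f_1)+\sum_{r<\bar s}(f_r-f_{2r})+f_{\bar s},$$

where the sum runs over powers of two. The first term contributes at most $C\omega_1(1)\omega_2(1)$.

For $F=f_r-f_{2r}$, use

$$\int\chi F\,\partial_jg=\int\chi F\,\partial_jg_r-\int\partial_j(\chi F)\,(g-g_r).$$

Both integrals are $O(\omega_1(r)\omega_2(r)/r)$. For $F=f_{\bar s}$, use the same identity with $r=\bar s$, together with $|f_{\bar s}(x)|\le|f(x_0)|+C\omega_1(s)(1+|x-x_0|/s)$. This term contributes at most $C(|f(x_0)|+\omega_1(\bar s))\,\omega_2(\bar s)/\bar s$, which completes the proof. □
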